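# Specification testing with known links and unknown spatial weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the specification of a regression function when it is known which units are linked, but not how strongly. The errors form a Gaussian Markov field on a network of maximal degree $\Delta$, with a free parameter for every link and every unit. We propose a series-based statistic that estimates none of these parameters and is asymptotically standard normal under the null. With $p$ series terms and moderate dependence, it detects alternatives of size $p^{1/4}n^{-1/2}(\log n)^{\Delta/8}$ on every such network. The logarithmic factor is exact: for every $\Delta\ge3$ and sufficiently rich bases, there are networks on which no test improves on it. For homoskedastic conditional autoregressions, the loss is at most a power of $\log n$ at any strength of dependence.

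## 1 Introduction

A spatial model requires two kinds of information: who interacts with whom, and with what intensity. The first is often recorded in the data, while the second is usually assumed. This matters for specification testing, because correlation between units with similar regressors looks like a departure from the null regression function.

Gupta and Qu (2024) extend the series test of Hong and White (1995) to spatially dependent errors. Their test uses $p$ series terms and detects local alternatives of size $p^{1/4}n^{-1/2}$. They relax the dependence model in stages. The number $d_\gamma$ of covariance parameters may diverge, provided $pd_\gamma^2/n\to0$ and $p^3/n\to0$. The weights may also be a smooth unknown function of distance, as in Pinkse, Slade and Brett (2002). At every stage the covariance matrix is estimated consistently. We ask what happens one stage further on. Suppose that each link has its own weight, unrelated to the others, so that consistent estimation is impossible. Can the specification still be tested, and at what cost?

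Minimax rates for independent data are well understood (Ingster, 1993; Baraud, 2002; Guerre and Lavergne, 2002). Specification tests for other dependent designs include those of Lee, Phillips and Rossi (2020) and Hounyo, Lin and Song (2026). Signal detection in correlated noise is studied by Wang, Yang and Tsybakov (2024), and in Ising models by Deb, Mukherjee, Mukherjee and Yuan (2020), who allow weak unknown couplings. Park and Kwon (2026) treat a converse problem, testing covariances on a known graph when the means are unknown. In their model unlinked units are independent, and quadratic statistics are optimal. In a spatial autoregression, correlation instead travels along every path of the network. To our knowledge, the detection rate with unrestricted weights has not been determined in this case.

In this paper we show that the cost is logarithmic and find its exponent. Our test concentrates on units whose neighbours all have residuals close to zero. For such a unit the spatial lag vanishes whatever the weights are. This reduces the effective sample size from $n$ to $n/(\log n)^{\Delta/4}$, and a matching lower bound shows that the reduction cannot be avoided. We permit more covariance parameters than observations, and $p$ as large as $n^{1-\epsilon}$. Unlike Gupta and Qu, we assume normality and bounded degrees.

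Several ingredients are borrowed. Honoré and Kyriazidou (2000) and Graham and Powell (2012) remove incidental parameters in panels by localizing at a thin set. We use flat-top kernels (Politis and Romano, 1999), a screening step in the manner of Fan, Liao and Yao (2015), and the normal approximation of Chatterjee (2009). The lower bound compares two mixtures, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Its logarithm is related to that found for normal mixtures by Kim (2014) and Kim and Guntuboyina (2022). Averaging over random paths with few intersections is an idea from percolation; see Benjamini, Pemantle and Peres (1998).

Section 2 gives the model, Section 3 the statistic and Section 4 its asymptotic theory. Section 5 contains the main result, on the optimal rate. Section 6 treats conditional autoregressions and Section 7 concludes. Proofs are in the appendices.

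We write $\mathcal E$ for expectation, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_R$ for the maximum absolute row sum and $\|\cdot\|_\infty$ for the largest absolute entry of a vector. Generic positive constants are $c$ and $C$, and $\ell_n$ is a generic factor $C(\log n)^C$. All arrays may depend on $n$, and limits hold along every sequence satisfying the assumptions.

## 2 Setup

Consider
$$y_i=\theta_0(x_i)+u_i,\qquad i=1,\dots,n,$$
where the $x_i$ are nonrandom or conditioned upon. The units are the vertices of a known graph $G$ with degrees at most a fixed $\Delta\ge1$. Write $i\sim j$ for a link. Let $\mathcal O(G,\rho)$ be the set of symmetric matrices $\Omega$ such that $\|\Omega-I_n\|\le\rho$ and $\Omega_{ij}=0$ for distinct unlinked $i,j$. Let $\mathcal O_R(G,\rho)$ be the subset on which $\|\Omega-I_n\|_R\le\rho$.

**Assumption W.1.** $u\sim N(0,\Sigma)$, where $\Omega=\Sigma^{-1}\in\mathcal O(G,\rho)$ for a fixed $\rho\in(0,1)$.

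Any given positive bounds on the eigenvalues of $\Sigma$ take this form after a change of units. The assumption covers the conditional autoregression (CAR) of Besag (1974). It also covers the spatial error model $u=Wu+\varepsilon$ with arbitrary weights on a sparse network and a diagonal innovation covariance $V$. There $\Omega=(I_n-W)'V^{-1}(I_n-W)$, and $G$ joins two units if one influences the other or both influence a third.

The null hypothesis is
$$H_0:\ \theta_0(x_i)=f(x_i,\alpha_0)\ \text{ for all }i\text{ and some }\alpha_0\in\mathcal A,$$
where $\mathcal A$ is convex and of fixed dimension.

## 3 Test statistic

Let $\Psi$ be the $n\times p$ matrix of series terms, of rank $p$. Put $P=\Psi(\Psi'\Psi)^{-1}\Psi'$ and $\bar h=\max_iP_{ii}$.

**Assumption W.2.** For some $\epsilon>0$, $p\ge n^\epsilon$ and $\bar h\le n^{-\epsilon}$.

**Assumption W.3.** There is a nonrandom $\alpha^*$, equal to $\alpha_0$ under $H_0$, such that $\hat\alpha-\alpha^*=O_p(n^{-1/2})$. Each $f(x_i,\cdot)$ is twice continuously differentiable, and
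$$n^{-1}\sum_i\sup_\alpha\left\{\|\partial_\alpha f(x_i,\alpha)\|^2+\|\partial^2_\alpha f(x_i,\alpha)\|^2\right\}\le C.$$

No relation between the regressors and the network is assumed. Define the residuals $\hat u_i=y_i-f(x_i,\hat\alpha)$ and the specification errors $v_i=\theta_0(x_i)-f(x_i,\alpha^*)$.

Let $N_i$ consist of the neighbours of $i$, filled up to exactly $\Delta$ elements from $i+1,\dots,i+\Delta$ (mod $n$). Each unit lies in at most $2\Delta$ of these sets. Fix a real, even Schwartz function $K$ whose Fourier transform equals one on $[-1,1]$. For $y\in\mathbb R^n$, set
$$b=4\sqrt{\log n},\qquad g_i(y)=\prod_{k\in N_i}bK(by_k),\qquad \tilde v_i(y)=\sum_{j\ne i}P_{ij}y_j .$$
With
$$T(y)=\sum_i y_i\,g_i(y)\,\tilde v_i(y),\qquad S(y)=\Big\{\sum_i y_i^2\,g_i(y)^2\,\tilde v_i(y)^2\Big\}^{1/2},$$
our statistic is
$$\mathscr Q_n=T(\hat u)/S(\hat u).$$

The test rejects if $\mathscr Q_n$ exceeds the upper standard normal critical value, or if $\|P\hat u\|_\infty>\bar h^{1/4}$. The second rule screens for large departures from the null and has no asymptotic effect on size.

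To motivate the statistic, note that $\mathcal E(u_i\mid u_j,\,j\ne i)$ is an unknown linear function of $u_{N_i}$. It is therefore zero at $u_{N_i}=0$, and $g_i$ localizes there. Gaussian densities are so smooth that the bandwidth $1/b$ need only shrink logarithmically.

## 4 Asymptotic theory

### 4.1 Null distribution

Define $s_n^2=\sum_i\Omega_{ii}^{-1}\mathcal E\{g_i(u)^2\tilde v_i(u)^2\}$.

**Theorem 4.1.** *Under Assumptions W.1–W.3, $s_n\asymp p^{1/2}(\log n)^{\Delta/4}$. Under $H_0$, $\mathscr Q_n\overset d\to N(0,1)$ and the rejection probability tends to the nominal level.*

This holds for every $\rho<1$ and every sequence of weights.

### 4.2 Power

Let $D$ be the diagonal matrix with $D_{ii}=\Omega_{ii}^{-1}\det(2\pi\Sigma_{N_iN_i})^{-1/2}$.

**Theorem 4.2.** *Let Assumptions W.1–W.3 hold.*

1. *If $\|Pv\|_\infty\ge2\bar h^{1/4}$, the power tends to one. In particular, the test is consistent whenever $\liminf n^{-1}\|Pv\|^2>0$.*
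2. *If $\|v\|_\infty+\|Pv\|_\infty\to0$ and $\|v\|^2=O(s_n)$, then $\mathscr Q_n-v'PD\Omega v/s_n\overset d\to N(0,1)$.*
3. *The power tends to one if $\|v-Pv\|_\infty\to0$, $\|v\|^2/s_n\to\infty$ and*
$$v'PD\Omega v\ge c\|v\|^2.\tag{4.1}$$

Condition (4.1) holds for every well-approximated alternative when dependence is moderate. Under a row-sum bound it also holds at any strength of dependence, provided linked units have similar specification errors.

**Proposition 4.1.** *There is $c_0>0$, depending only on $\Delta$ and $\rho$, such that (4.1) holds if $\|v-Pv\|\le c_0\|v\|$ and either*
$$\rho\cosh\{(1+\Delta/2)\operatorname{artanh}\rho\}<1,\tag{4.2}$$
*or $\Omega\in\mathcal O_R(G,\rho)$ and $\sum_i\max_{j\sim i}(v_i-v_j)^2\le c_0^2\|v\|^2$.*

For example, (4.2) permits $\rho\le0.48$ when $\Delta=3$, and $\rho\le0.3$ when $\Delta=10$.

## 5 The cost of unknown weights

We now take the simple null $v=0$, with $y=v+u$. For a class $\mathcal O$ of precision matrices, consider alternatives $v$ in the column space of $\Psi$ with $n^{-1/2}\|v\|\ge\delta$. Let $\delta^*(\Psi,\mathcal O)$ be the infimum of those $\delta$ for which some test has maximal type I and type II errors, over $\Omega\in\mathcal O$, summing to at most $1/2$. When $\Omega=I_n$ is known, $\delta^*\asymp p^{1/4}n^{-1/2}$ (Baraud, 2002). Put
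$$\delta_n=p^{1/4}n^{-1/2}(\log n)^{\Delta/8}.$$

**Theorem 5.1.** *The following hold for all large $n$.*

1. *Under (4.2), $\delta^*(\Psi,\mathcal O(G,\rho))\le C\delta_n$ for every $G$ with degrees at most $\Delta$ and every $\Psi$ satisfying Assumption W.2.*
2. *For every $\Delta\ge3$ and $\rho\in(0,1)$ there is $\beta_0<1$ with the following property. If $n^{\beta_0}\le p\le n^{1-\epsilon}$ for some $\epsilon>0$, there are a graph $G$ with degrees at most $\Delta$ and a basis of $p$ group indicators, with $\bar h\le Cp/n$, such that*
$$\delta^*(\Psi,\mathcal O(G,\rho))\ge\delta^*(\Psi,\mathcal O_R(G,\rho))\ge c\,\delta_n .$$

Where both parts apply, $\delta_n$ is the exact worst-case rate and our test attains it. The loss occurs for arbitrarily small fixed $\rho$. The least favourable laws are spatial error models with heteroskedastic innovations, in which each unit responds to at most one neighbour.

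The result carries over to smoothness classes.

**Corollary 5.1.** *Let $x_i=i/n$ and $1/4<s\le1$, and suppose (4.2) holds. Replace the column space of $\Psi$ by the functions with $|\theta(x)-\theta(\tilde x)|\le|x-\tilde x|^s$. On every graph with degrees at most $\Delta$, the separation rate is at most a constant times*
$$\left\{n/(\log n)^{\Delta/4}\right\}^{-2s/(4s+1)}.$$
*If $\Delta\ge3$ and $2/(4s+1)>\beta_0$, this rate is exact on some such graphs.*

Series tests are ordinarily built on second moments. The next result shows that these can be uninformative at distances polynomially larger than $\delta_n$.

**Proposition 5.1.** *For the graph and basis in Theorem 5.1(2), there are a prior on the null and a prior on alternatives with $\|v\|^2\ge p(p/n)^C$ under which $y$ has the same first and second moments. The constant $C$ depends only on $\rho$.*

When $\log p/\log n$ is near one, this bound is near $p$ on the logarithmic scale, whereas $n\delta_n^2$ is near $p^{1/2}$. No quadratic polynomial in $y$ then separates the hypotheses in mean.

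The logarithm is due to networks in which many units can be reached by short paths. Elsewhere it suffices to delete nearby pairs from the quadratic form.

**Proposition 5.2.** *Let Assumption W.2 hold with $\bar h\le Cp/n$. If every ball of radius $R_n=\lceil\log p/\log(1/\rho)\rceil$ in $G$ contains $o(n/p)$ units, uniformly, then $\delta^*(\Psi,\mathcal O_R(G,\rho))\asymp p^{1/4}n^{-1/2}$.*

This covers lattices, all graphs with $\Delta\le2$, and all graphs when $p\le n^c$. Thus Theorem 5.1(2) requires both $\Delta\ge3$ and some lower bound on $p$.

## 6 Models with CAR structure in errors

The homoskedastic CAR model has $\Omega=\sigma^{-2}(I_n-W)$, where $\sigma^2$ is unknown and $W$ is symmetric with zero diagonal. Let $\mathcal O_{\rm CAR}(G,\rho)$ be the set of such matrices in $\mathcal O(G,\rho)$. Here condition (4.2) can be dropped.

Put $\tilde v_{k|i}=\sum_{j\ne i}P_{kj}y_j$ and $\hat\sigma^2=\sum_iy_i^2g_i/\sum_ig_i$. Define
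$$T^\dagger(y;\varsigma)=T(y)+\frac12\sum_i\sum_{k\in N_i}(y_i^2-\varsigma)\,\frac{\partial g_i}{\partial y_k}\,\tilde v_{k|i}.$$
At $\varsigma=\sigma^2$, the added term changes the drift from $v'D\Omega v$ to the positive definite form $\sigma^2v'\Omega D\Omega v$.

**Theorem 6.1.** *Under Assumption W.2, for every $\rho<1$ and every $G$ with degrees at most $\Delta$,*
$$\delta^*(\Psi,\mathcal O_{\rm CAR}(G,\rho))\le p^{1/4}n^{-1/2}(\log n)^C$$
*for all large $n$.*

## 7 Conclusion

A regression function can be tested at nearly the independent-data rate without a model for the spatial weights. Under moderate dependence, each additional neighbour multiplies the worst-case detection radius for rich bases by $(\log n)^{1/8}$.

These are rate results. The kernel is costly in finite samples unless $\Delta$ is small, and we make no claim about small-sample performance. We have not located the value of $\log p/\log n$ at which the logarithm appears. Nor have we determined the rate for general alternatives when dependence is both strong and heteroskedastic, although the test keeps its size and consistency there.

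## Appendix A. Proofs of theorems and propositions

We use two inequalities for $u\sim N(0,\Sigma)$ with $\|\Sigma\|\le C$. The Gaussian Poincaré inequality states that, for locally Lipschitz $F$,
$$\mathcal E|F(u)-\mathcal EF(u)|^q\le C\,\mathcal E\|\nabla F(u)\|^q,\qquad q=2,4.$$
Theorem 2.2 of Chatterjee (2009) applies when $F$ is twice continuously differentiable and $F(u)$ has a finite fourth moment. It bounds the total variation distance between $F(u)$ and a normal variable with the same mean and variance by
$$2\sqrt5\,\|\Sigma\|^{3/2}\,(\mathcal E\|\nabla F\|^4)^{1/4}(\mathcal E\|\nabla^2F\|^4)^{1/4}/\operatorname{var}F .$$

**Proof of Theorem 4.1.** We first evaluate all functions at $u$. Write $u_i=\mu_i+e_i$, where $\mu_i=-\Omega_{ii}^{-1}\sum_{k\in N_i}\Omega_{ik}u_k$. Then $e_i\sim N(0,\Omega_{ii}^{-1})$ is independent of $(u_j)_{j\ne i}$. Split $T=T_1+T_2$, with $T_1=\sum_ie_ig_i\tilde v_i$ and $T_2=\sum_i\mu_ig_i\tilde v_i$.

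For $|A|\le2\Delta$, the density of $u_A$ is bounded above, and bounded below on the unit ball. Given $u_A=z$, a linear form $a'u$ has $L^4$ norm at most $C\|a\|(1+\|z\|)$. We also have $\sum_jP_{ij}^2=P_{ii}$ and $P_{ij}^2\le P_{ii}P_{jj}$, so that
$$\operatorname{var}(\tilde v_i\mid u_{N_i})\ge\tfrac12\sum_{j\notin N_i\cup\{i\}}P_{ij}^2\ge\tfrac12P_{ii}\{1-(\Delta+1)\bar h\}.$$
Conditioning on the arguments of the kernels and rescaling them by $b$ gives
$$\mathcal Eg_i^2\tilde v_i^2\asymp b^\Delta P_{ii},\qquad \mathcal E\mu_i^2g_i^2\tilde v_i^2\le Cb^{\Delta-2}P_{ii},\tag{A.1}$$
$$\mathcal E|g_ig_j|\le Cb^{|N_i\cap N_j|},\qquad \mathcal E|e_ie_jg_ig_j\tilde v_i\tilde v_j|\le Cb^{|N_i\cap N_j|}(P_{ii}+P_{jj}).\tag{A.2}$$
In particular, $s_n^2\asymp pb^\Delta$.

We have $\mathcal ET_1=0$, and the diagonal terms of $\mathcal ET_1^2$ sum to $s_n^2$. If $i\in N_j$ or $j\in N_i$, then $|N_i\cap N_j|\le\Delta-1$. By (A.2), these pairs contribute $O(pb^{\Delta-1})$.

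For any other pair $i\ne j$, condition on all coordinates except $u_i$ and $u_j$. This fixes $g_i,g_j,\mu_i,\mu_j$ and leaves $e_i,e_j$ independent and centred. Hence
$$\mathcal E(e_ie_jg_ig_j\tilde v_i\tilde v_j)=P_{ij}^2\,\Omega_{ii}^{-1}\Omega_{jj}^{-1}\,\mathcal Eg_ig_j .$$
Each $N_i$ meets at most $2\Delta^2$ of the $N_j$, so these terms sum to $O(p+\bar hpb^\Delta)$. Therefore $\mathcal ET_1^2/s_n^2\to1$.

In $\mathcal ET_2^2$, pairs with $N_i\cap N_j\ne\emptyset$ contribute $O(pb^{\Delta-2})$, by (A.1) and Cauchy–Schwarz. For the remaining pairs, $g_ig_j$ is a product kernel in $z=u_{N_i\cup N_j}$. The polynomial $\mu_i\mu_j\mathcal E(\tilde v_i\tilde v_j\mid z)$ vanishes at $z=0$, so each such term is $O(n^{-3})$ by Lemma B.1. Thus $\mathcal ET=o(s_n)$ and $\operatorname{var}T/s_n^2\to1$.

By Lemma B.2, Chatterjee's bound is at most $\ell_np^{-1/2}\to0$. Moreover, $\mathcal ES^2/s_n^2\to1$ by (A.1), and $\operatorname{var}S\le\ell_n$ by Lemma B.2 and the Poincaré inequality. Consequently
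$$T(u)/s_n\overset d\to N(0,1),\qquad S(u)/s_n\overset p\to1.\tag{A.3}$$
Lemma B.3 with $v=0$ transfers these limits to $\hat u$.

Finally, $\operatorname{var}(Pu)_i\le C\bar h$, and $\|\hat u-u-v\|=O_p(1)$ by Assumption W.3. Hence
$$\|P\hat u-Pv\|_\infty=O_p\{(\bar h\log n)^{1/2}\}=o_p(\bar h^{1/4}),\tag{A.4}$$
so under $H_0$ the screening rule rejects with probability tending to zero. ∎

**Proof of Theorem 4.2.** Part 1 follows from (A.4), and part 2 from (A.3) and Lemma B.3. For part 3, passing to subsequences and using part 1, we may assume $\|Pv\|_\infty<2\bar h^{1/4}$. Lemma B.3 then applies. Since $\|v\|$ grows polynomially, it gives $T(\hat u)\ge\{c-o_p(1)\}\|v\|^2$ and $S(\hat u)=o_p(\|v\|^2)$. ∎

**Proof of Proposition 4.1.** Since $|v'PD\Omega v-v'D\Omega v|\le Cc_0\|v\|^2$, it suffices to bound $v'D\Omega v$ below. The $D_{ii}$ lie between
$$D_-=(2\pi)^{-\Delta/2}\frac{(1-\rho)^{\Delta/2}}{1+\rho}\qquad\text{and}\qquad D_+=(2\pi)^{-\Delta/2}\frac{(1+\rho)^{\Delta/2}}{1-\rho}.$$
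The inequalities $(D_+-D_{ii})(D_{ii}-D_-)\ge0$ give Kantorovich's bound
$$(D_++D_-)\,v'Dv\ge\|Dv\|^2+D_+D_-\|v\|^2\ge2(D_+D_-)^{1/2}\|Dv\|\|v\|.$$
Thus
$$v'D\Omega v\ge\left\{\frac{2(D_+D_-)^{1/2}}{D_++D_-}-\rho\right\}\|Dv\|\|v\|.$$
The factor in braces is positive exactly when (4.2) holds.

Under the second condition, write $(\Omega v)_i=v_i\sum_j\Omega_{ij}+\sum_{j\sim i}\Omega_{ij}(v_j-v_i)$. The row sums of $\Omega$ are at least $1-\rho$, so $v'D\Omega v\ge\{D_-(1-\rho)-D_+c_0\}\|v\|^2$. ∎

**Proof of Theorem 5.1.** By Theorem 4.2(3) and Proposition 4.1, the power tends to one along every sequence with $v=Pv$ and $\|v\|^2/(n\delta_n^2)\to\infty$. Together with Theorem 4.1, this proves part 1 by contradiction. We prove part 2 in four steps.

*Step 1: the network.* Let $L$ be the largest integer with $(1+9\Delta)4^L\le n/p$, and put $m=4^L$. Then $m\asymp n/p$ and $L\asymp\log n$.

A *cell* consists of $m$ terminals and $\Delta$ disjoint copies of the graph in Lemma B.5. Terminal $i$ is linked to port $i$ of each copy. Let $G$ consist of $p$ disjoint cells and isolated vertices. Its degrees are at most $\Delta$. The columns of $\Psi$ indicate the terminals of each cell, so $\bar h=1/m$.

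Put $\tau=c_1p^{-1/2}(\log n)^{\Delta/4}$, with $c_1$ small. We work in one cell, and take expectations and $L^2$ norms $\|\cdot\|_2$ under $y\sim N(0,I)$. Let $a$ be supported on the terminals, with
$$\|a\|^2=\tau,\qquad\max_ia_i^2\le C\tau/m.\tag{A.5}$$
For the present theorem, $a$ is constant on the terminals.

The equal mixture of $N(\pm a,I)$ has likelihood ratio $\lambda_a=e^{-\tau/2}\cosh(a'y)$. Its Hermite expansion is
$$\lambda_a-1=\sum_{i<j}a_ia_jy_iy_j+\frac12\sum_ia_i^2(y_i^2-1)+R,\qquad\|R\|_2^2=\cosh\tau-1-\frac{\tau^2}2\le\tau^4.\tag{A.6}$$
The second sum has squared norm at most $C\tau^2/m$.

*Step 2: routing the first sum through the network.* Let $M_{ij}^r$ be the variable of Lemma B.5 in copy $r$, and define
$$H=\sum_{i<j}a_ia_jy_iy_j\Big\{1-\prod_{r=1}^\Delta(1-M_{ij}^r)\Big\}.$$
The products $y_iy_j$ are orthonormal and independent of the $M^r_{ij}$, and the copies are independent. Hence $\mathcal EH=0$ and
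$$\Big\|\sum_{i<j}a_ia_jy_iy_j-H\Big\|_2^2\le\tau^2(2L^{-1/2})^\Delta.\tag{A.7}$$

*Step 3: representing $H$ by covariance perturbations.* Expanding the braces gives fewer than $2^\Delta$ signed averages of terms $y_iy_j\prod_{k\in U}q_k(y_k)$. Each $U$ contains the interior $U_0$ of a simple path from $i$ to $j$, and $\sum_{k\in U}J_k\le\Delta C_0L$. Now
$$y_iy_j\prod_{k\in U}q_k(y_k)=\prod_{\{k,l\}\in\text{path}}y_ky_l\ \prod_{k\in U_0}\frac{q_k(y_k)}{y_k^2}\ \prod_{k\in U\setminus U_0}q_k(y_k).$$
Since $q_k(0)=0$, this is a polynomial in the variables $z_e$ of Lemma B.4. Its degree is at most $1+\sum_UJ_k\le d:=2\Delta C_0L$, and its coefficient norm is at most $2^d$. Thus $|H|\le2^{\Delta+d}m\tau$.

As $d\ge\Delta+L$, Lemma B.4 supplies a signed measure $\nu$ of mass zero with
$$\Big\|H-\int\lambda_\Omega\,d\nu\Big\|_2\le\frac\tau m,\qquad\|\nu\|_{TV}\le m^{C_2}\tau,\tag{A.8}$$
where $C_2$ depends only on $\Delta$ and $\rho$. Choose $\beta_0<1$ with $(1-\beta_0)C_2<\beta_0/2$. Then $\|\nu\|_{TV}\le1$ for large $n$, so the positive and negative parts $\nu_\pm$ have a common mass $t\le1/2$.

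*Step 4: the priors.* Under the null, take $v=0$ and draw $\Omega$ from $(\delta_I+\nu_+)/(1+t)$, where $\delta_I$ is the point mass at $I$. Under the alternative, with probability $1/(1+t)$ take $\Omega=I$ and $v=\pm a$ with a fair sign. Otherwise take $v=0$ and draw $\Omega$ from $\nu_-/t$.

The resulting likelihood ratios satisfy $f_0\ge1/(1+t)$ and $(1+t)(f_1-f_0)=\lambda_a-1-\int\lambda_\Omega\,d\nu$. By (A.6)–(A.8),
$$\mathcal E\frac{(f_1-f_0)^2}{f_0}\le C\left(\tau^4+\frac{\tau^2}m+\tau^2L^{-\Delta/2}\right)\le\frac{Cc_1^2}p .$$
Use these priors independently in the $p$ cells, and give isolated vertices unit variance. The $\chi^2$ divergence between the full mixtures is at most $\exp(Cc_1^2)-1$. Their total variation distance is therefore below $1/4$ for small $c_1$.

Under the alternative prior, at least $p/2$ cells have $v\neq0$ with probability tending to one. On that event $\|v\|^2\ge p\tau/2=c_1n\delta_n^2/2$. Every test thus has total error at least $3/4-o(1)$ at this separation.

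Within a cell, each $\Omega$ drawn above has its off-diagonal entries on a single path. Its Cholesky factorization along that path gives the spatial error representation mentioned after the theorem. ∎

**Proof of Corollary 5.1.** Take $p\asymp\{n/(\log n)^{\Delta/4}\}^{2/(4s+1)}$, so that $\delta_n\asymp p^{-s}$. For the indicators of $p$ equal intervals, $\bar h\le Cp/n$ and $\|v-Pv\|_\infty\le p^{-s}$. The upper bound follows as in Theorem 5.1(1).

For the lower bound, place the cells at consecutive design points, with the terminals first in each cell. Take $a_i$ proportional to $\min(i,m+1-i)$, scaled to satisfy (A.5). Every $v$ drawn is then interpolated by disjoint signed tents, of width comparable to $1/p$ and height at most $Cc_1^{1/2}p^{-s}$. Such a function satisfies the Hölder condition for small $c_1$. ∎

**Proof of Proposition 5.1.** In each cell choose a pair $\{i,j\}$ of terminals uniformly, and a simple path between them with at most $8L+2$ links. Along the path, let $u$ be a Gaussian Markov chain with unit variances. Give its successive correlations equal moduli, with product $(\rho/3)^{8L+2}$, and uniform signs subject to a positive product. All other coordinates are independent standard normals. The moduli are at most $\rho/3$, so $\|\Omega-I\|_R\le2\rho/(3-\rho)\le\rho$.

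Every nonempty proper subproduct of the signs has mean zero. The averaged covariance is therefore the identity, except for the entries between distinct terminals of a cell. These equal $\varkappa=(\rho/3)^{8L+2}/\binom m2$.

The same moments arise when $v=\pm\varkappa^{1/2}$ on the terminals, with an independent fair sign per cell, and the errors are independent with variance $1-\varkappa$ at terminals and one elsewhere. Then $\|v\|^2=pm\varkappa\ge pm^{-C}\ge p(p/n)^C$. ∎

**Proof of Proposition 5.2.** Obtain $\tilde P$ from $P$ by setting to zero the entries at graph distance at most $R_n$. Then $\|P-\tilde P\|\le\|P-\tilde P\|_R\to0$ and $\operatorname{tr}\tilde P^2\le p$. Since $\Sigma=\sum_{k\ge0}(I_n-\Omega)^k$,
$$|\operatorname{tr}(\tilde P\Sigma)|\le n\bar h\sum_{k>R_n}\rho^k\le C.$$
For $v=Pv$, the form $y'\tilde Py$ thus has mean $\{1+o(1)\}\|v\|^2+O(1)$ and variance at most $C(p+\|v\|^2)$. Chebyshev's inequality gives the upper bound. The lower bound is that for $\Omega=I_n$. ∎

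**Proof of Theorem 6.1.** We use the screening rule, so by (A.4) we may assume $v=Pv$ and $\|v\|_\infty\le2\bar h^{1/4}$. In the notation of the proof of Lemma B.3,
$$\mathcal E(y_i^2-\sigma^2\mid y_j,\,j\ne i)=\mu_i(y_{N_i})^2 .$$
By integration by parts and Lemma B.1, the added $(i,k)$ term of $T^\dagger(y;\sigma^2)$ has mean
$$-\tfrac12\partial_k(\mu_i^2\bar v_{k|i}\pi_i)(0)=\sigma^4\Omega_{ik}(\Omega v)_i\,\bar v_{k|i}(0)\pi_i(0)-\tfrac12\mu_i(0)^2\,\partial_k(\bar v_{k|i}\pi_i)(0),$$
up to $O(n^{-3})$. By (B.1), the last derivative tends to zero uniformly. Adding (B.2) and using $\Omega_{ii}=\sigma^{-2}$,
$$\mathcal ET^\dagger(y;\sigma^2)=\sigma^2v'\Omega D\Omega v+o(\|v\|^2)+O(n^{-2}).$$
The leading term is at least $c\|v\|^2$. By Lemma B.2 and the Poincaré inequality, the variance is at most $\ell_n(p+\|v\|^2)$.

It remains to replace $\sigma^2$ by $\hat\sigma^2$. Lemma B.1 gives $\mathcal E\sum_ig_i\ge cn$ and $\mathcal E\sum_i(y_i^2-\sigma^2)g_i=O(1+\|v\|^2)$. By the Poincaré inequality, both sums have variance at most $n\ell_n$. Hence
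$$\hat\sigma^2-\sigma^2=O_p(\ell_nn^{-1/2}+\|v\|^2/n).$$
By Lemma B.2 and Taylor's theorem, the coefficient of $\varsigma$ in $T^\dagger$ is $O_p\{\ell_n(p+\|v\|^2)\}$. Since $p/n\le\bar h$ and $\|v\|^2/n\le4\bar h^{1/2}$, the replacement changes $T^\dagger$ by $O_p(\ell_np^{1/2})+o_p(\|v\|^2)$. Rejecting when $T^\dagger(y;\hat\sigma^2)>p^{1/2}(\log n)^C$, with $C$ large, proves the theorem. ∎

## Appendix B. Lemmas

**Lemma B.1.** *Let $\pi$ be a Gaussian density in at most $2\Delta$ dimensions, with bounded mean and covariance eigenvalues in $[1/2,C]$. Let $q$ be a polynomial of degree at most four with bounded coefficients. Then*
$$\int q(z)\pi(z)\prod_kbK(bz_k)\,dz=q(0)\pi(0)+O(n^{-3}).$$

*Proof.* The Fourier transform of $q\pi$ is bounded by $C(1+\|t\|)^4e^{-\|t\|^2/4}$. That of the kernel is bounded and equals one for $\|t\|\le b$. By Parseval's identity and Fourier inversion, the error is at most $Cb^Ce^{-b^2/4}=Cb^Cn^{-4}$. ∎

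**Lemma B.2.** *Let*
$$F(y)=\sum_i\sum_{k\in N_i\cup\{i\}}\phi_{ik}(y)\,\tilde v_{k|i}(y).$$
*Suppose each $\phi_{ik}$ is odd, and equals $g_i$ or a first derivative of $g_i$ times a polynomial in $y_i$ of degree at most two with bounded coefficients. Put $B(y)=\ell_n(1+\|y\|_\infty+\|Py\|_\infty)^3$. Then $\|\nabla^2F\|\le B$, and $S$ has local Lipschitz constant at most $B$. Under Assumption W.1, for nonrandom $a$,*
$$\mathcal E|F(u)|\le\ell_np,\qquad\mathcal E\|\nabla F(u)\|^4\le\ell_np^2,\qquad\mathcal E\{a'\nabla F(u)\}^2\le\ell_n\|a\|^2 .$$

*Proof.* Write $F=\Phi'Py-\Lambda$, where $\Phi_k=\sum_i\phi_{ik}$ and $\Lambda=\sum_{i,k}P_{ki}y_i\phi_{ik}$. Then
$$\nabla F=(\nabla\Phi)'Py+P\Phi-\nabla\Lambda,\qquad\nabla^2F=(\nabla\Phi)'P+P\nabla\Phi+\sum_k(Py)_k\nabla^2\Phi_k-\nabla^2\Lambda .$$
The matrices $\nabla\Phi$, $\sum_k(Py)_k\nabla^2\Phi_k$ and $\nabla^2\Lambda$ have boundedly many nonzero entries in each row and column, each at most $B(y)$ in modulus. This proves the Hessian bound. The Jacobian of the vector $(y_ig_i\tilde v_i)_i$ is a matrix of the same kind plus $\operatorname{diag}(y_ig_i)P$, which proves the claim about $S$.

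Every fixed moment of $B(u)$ is at most $\ell_n$. Since $\Phi$ and $\nabla F$ are odd, they have mean zero at $u$. The Poincaré inequality gives the third bound, and also $\mathcal E(a'\Phi)^4\le\ell_n\|a\|^4$. Applying the latter to an orthonormal basis of the range of $P$ gives $\mathcal E\|P\Phi\|^4\le\ell_np^2$.

Over the pairs appearing in $F$, $\sum|P_{ki}|\le\sum(P_{ii}+P_{kk})\le Cp$. Hence $|\Lambda|\le Bp$ and $\|\nabla\Lambda\|\le Bp^{1/2}$. Since $\mathcal E\|Pu\|^8\le Cp^4$, the first two bounds follow. ∎

**Lemma B.3.** *Under Assumptions W.1–W.3, if $\|v\|_\infty+\|Pv\|_\infty\to0$, then*
$$T(\hat u)=T(u)+v'PD\Omega v+o(\|v\|^2)+O_p\{\ell_n(1+\|v\|)\},$$
$$S(\hat u)=S(u)+O_p\{\ell_n(1+\|v\|)\}.$$

*Proof.* In this proof put $y=u+v$. Let $\pi_i$ be the density of $y_{N_i}$, so that $\pi_i(0)=\Omega_{ii}D_{ii}\{1+o(1)\}$ uniformly in $i$. Given the other coordinates, $y_i$ has mean $\mu_i(y_{N_i})$, where
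$$\mu_i(z)=\Omega_{ii}^{-1}\{(\Omega v)_i-\Omega_{iN_i}z\}.$$
Gaussian regression also gives
$$\bar v_{k|i}(z):=\mathcal E(\tilde v_{k|i}\mid y_{N_i}=z)=(Pv)_k-P_{ki}v_i+c_{ki}'(z-v_{N_i}),\qquad\|c_{ki}\|\le C\bar h^{1/2}.\tag{B.1}$$
By Lemma B.1 and Cauchy–Schwarz,
$$\mathcal ET(y)=\sum_i\mu_i(0)\bar v_{i|i}(0)\pi_i(0)+O(n^{-2})=v'PD\Omega v+o(\|v\|^2)+O(n^{-2}).\tag{B.2}$$
In particular, $\mathcal ET(u)=O(n^{-2})$. The Hessian bound in Lemma B.2 and the Poincaré inequality give $\operatorname{var}\{T(u+v)-T(u)\}\le\ell_n\|v\|^2$.

Next, $\hat u=y+\xi$, where $\xi_i=f(x_i,\alpha^*)-f(x_i,\hat\alpha)$. By Assumption W.3, $\xi$ is a combination of a fixed number of nonrandom vectors of bounded norm, with $O_p(1)$ coefficients, plus a remainder of norm $O_p(n^{-1/2})$. Lemma B.2 therefore gives $\xi'\nabla T(u)=O_p(\ell_n)$.

On the convex hull of $u$, $y$ and $\hat u$ we have $B=O_p(\ell_n)$. Thus
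$$T(\hat u)-T(y)=\xi'\nabla T(u)+O_p\{\ell_n(1+\|v\|)\},$$
which proves the first claim. The second follows from the Lipschitz bound on the same set. ∎

The last two lemmas concern $y\sim N(0,I)$ on a graph with degrees at most $\Delta$. Let $\lambda_\Omega$ be the likelihood ratio of $N(0,\Omega^{-1})$ to $N(0,I)$. Let $z=(z_e)$ list the squares $y_k^2$ and the products $y_ky_l$ over links. For a polynomial $H=\sum_\gamma c_\gamma z^\gamma/\gamma!$ in multi-index notation, define the coefficient norm $|H|=\sum_\gamma|c_\gamma|$.

**Lemma B.4.** *There is $C_1=C_1(\Delta,\rho)$ with the following property. If $H$ has degree at most $d\ge1$ in $z$ and $\mathcal EH=0$, there is a signed measure $\nu$ on $\mathcal O_R(G,\rho)$, of mass zero, such that*
$$\|\nu\|_{TV}\le C_1^d|H|,\qquad\Big\|H-\int\lambda_\Omega\,d\nu\Big\|_2\le32^{-d}|H|.$$

*Proof.* Consider one monomial $z^\gamma/\gamma!$. Retain only the $M\le d$ variables $z_e$ that appear in it. They involve a set $U$ of at most $2d$ vertices.

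Let $Q_\zeta$ be the orthonormal product Chebyshev polynomials for the product arcsine law on $[-1,1]^M$. Let $\kappa_\zeta$ be the coefficient of $t^\gamma$ in $Q_\zeta(t)$. Define the signed measure $\varpi$ to have density $\sum_{|\zeta|\le2d}\kappa_\zeta Q_\zeta$ with respect to that law. Integration against $\varpi$ extracts the coefficient of $t^\gamma$ from any polynomial of degree at most $2d$. The Chebyshev recurrence gives $|\kappa_\zeta|\le(3\sqrt2)^{2d}$, and there are at most $8^d$ indices. Hence $\|\varpi\|_{TV}\le144^d$.

Put $\eta_0=1/\{8(\Delta+1)\}$ and $Z=\sum_e|z_e|\le(\Delta+1)\|y_U\|^2$. Then $\|e^{\eta_0Z}\|_2\le2^{|U|/4}\le2^d$. For $0<\eta\le\eta_0$, the Taylor remainder of $e^{\eta t'z}$ after degree $2d$ in $t$ is at most $(\eta/\eta_0)^{2d}e^{\eta_0Z}$. Therefore
$$\Big\|\eta^{-|\gamma|}\int e^{\eta t'z}\,d\varpi(t)-\frac{z^\gamma}{\gamma!}\Big\|_2\le(288\,\eta/\eta_0^2)^d .$$
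Fix $\eta$ so small that $288\eta/\eta_0^2\le1/32$ and $(\Delta+2)\eta\le\rho$.

Now $e^{\eta t'z}=\lambda_{\Omega(t)}\,\mathcal Ee^{\eta t'z}$, where $\|\Omega(t)-I\|_R\le\rho$ and $\mathcal Ee^{\eta t'z}\le2^d$. This yields a measure of total variation at most $(288/\eta)^d$ for the monomial.

Sum over the monomials, and then subtract the total mass at $\Omega=I$. The subtraction at most doubles the total variation. Since $\mathcal EH=0$, it centres the approximation error, and so cannot increase its norm. ∎

**Lemma B.5.** *There is an absolute integer $C_0\ge1$ with the following property. For every $L\ge1$ there is a graph with degrees at most three and at most $9\cdot4^L$ vertices, including $4^L$ ports of degree two, such that:*

1. *Each vertex $k$ carries a polynomial $q_k(y)=\sum_{r=1}^{J_k}c_{kr}y^{2r}/r!$ with $\sum_r|c_{kr}|\le2^{J_k}$.*
2. *For distinct ports $i,j$ and each $\omega\in\{0,1\}^L$, there is a connected vertex set $\Gamma_{ij}(\omega)$ containing both ports, with $\sum_{k\in\Gamma_{ij}(\omega)}J_k\le C_0L$.*
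3. *The average $M_{ij}=2^{-L}\sum_\omega\prod_{k\in\Gamma_{ij}(\omega)}q_k(y_k)$ satisfies $\mathcal E(1-M_{ij})^2\le2L^{-1/2}$.*

*Proof.* The graph is layered, and the vertices of each layer are all binary strings of one length. Stage 0 is the layer of ports, with strings of length $2L$. Each stage $l=1,\dots,L$ adds four layers. A vertex is linked to its images in the next layer under the following four operations, in order:

- append either bit;
- delete the first bit;
- delete the first bit;
- copy the string.

Ports have degree two, and the four layers of a stage have degrees at most $2,3,3,3$. Stage $l$ has $8\cdot2^{2L-l}$ vertices, which gives the size bound.

Given $\omega$, follow the route from a port that appends $\omega_l$ in stage $l$. Its strings in stage $l$ end with $\omega_1\cdots\omega_l$, and its last vertex is $\omega$ itself. Let $\Gamma_{ij}(\omega)$ be the union of the routes from $i$ and $j$. This set is connected and has at most eight vertices in each stage.

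Let $h_j$ be the orthonormal Hermite polynomials. They satisfy
$$h_{2j}(0)^2=\binom{2j}j4^{-j}\ge\frac1{2\sqrt j},\qquad\frac{h_{2j}(y)}{h_{2j}(0)}=\sum_{r=0}^j(-1)^r\binom jr\frac{y^{2r}}{(2r-1)!!}.$$
Define
$$q^{(J)}(y)=1-\sum_{j=1}^Jh_{2j}(0)h_{2j}(y)\Big/\sum_{j=1}^Jh_{2j}(0)^2 .$$
Then $q^{(J)}(0)=0$, $\mathcal Eq^{(J)}=1$ and $\mathcal E(q^{(J)})^2\le1+2J^{-1/2}$. The subtracted term is a convex combination of the ratios displayed above. Since $r!\le(2r-1)!!$, the coefficient bound in part 1 holds for $q^{(J)}$.

To each vertex of stage $l$ attach $q^{(J)}$ with $J=J^{(l)}=J_*\lceil L2^{-l}\rceil$. Choose the absolute integer $J_*$ so large that
$$w_l:=\{1+2(J^{(l)})^{-1/2}\}^8-1\le\tfrac15\min\{1,(2^l/L)^{1/2}\}.$$
Part 2 follows from $8\sum_{l=0}^LJ^{(l)}\le8J_*(3L+1)$.

For part 3, let $\omega$ and $\tilde\omega$ be independent and uniform, and let $X$ be the length of their common prefix. Then $\Pr(X\ge l)=2^{-l}$ for $0\le l\le L$. The sets $\Gamma_{ij}(\omega)$ and $\Gamma_{ij}(\tilde\omega)$ can meet only in stages $0,\dots,X$. Since $\mathcal EM_{ij}=1$, telescoping gives
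$$\mathcal E(1-M_{ij})^2\le\mathcal E\prod_{l=0}^X(1+w_l)-1=\sum_{l=0}^L2^{-l}w_l\prod_{r<l}(1+w_r)\le\frac{1}{5\sqrt L}\sum_{l\ge0}\Big(\frac{6}{5\sqrt2}\Big)^l\le\frac2{\sqrt L}.\qquad∎$$

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Benjamini, I., R. Pemantle and Y. Peres (1998). Unpredictable paths and percolation. *Annals of Probability* 26, 1198–1211.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 192–236.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* 143, 1–40.

Deb, N., R. Mukherjee, S. Mukherjee and M. Yuan (2020). Detecting structured signals in Ising models. arXiv:2012.05784.

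Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Guerre, E. and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18, 1139–1171.

Gupta, A. and X. Qu (2024). Consistent specification testing under spatial dependence. *Econometric Theory* 40, 278–319.

Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. *Econometrica* 63, 1133–1159.

Honoré, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68, 839–874.

Hounyo, U., J. Lin and X. Song (2026). Specification testing for dyadic regression models. arXiv:2607.26366.

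Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20, 1802–1818.

Kim, A. K. H. and A. Guntuboyina (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics* 16, 1461–1484.

Lee, J., P. C. B. Phillips and F. Rossi (2020). Consistent misspecification testing in spatial autoregressive models. Cowles Foundation Discussion Paper 2256.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Park, Y. and J. Kwon (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

Pinkse, J., M. E. Slade and C. Brett (2002). Spatial price competition: a semiparametric approach. *Econometrica* 70, 1111–1153.

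Politis, D. N. and J. P. Romano (1999). Multivariate density estimation with general flat-top kernels of infinite order. *Journal of Multivariate Analysis* 68, 1–25.

Wang, Y., P. Yang and A. B. Tsybakov (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
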